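# Approximating the Optimal Revenue in Monopoly Pricing with Buyer Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller shows priced items, at most $k$ per page, to a unit-demand buyer. She stops browsing once a page fails to raise her utility by her search cost $\Delta$. Gravin and Tang gave a constant-factor approximation for i.i.d. values, and asked about non-identical priors and sharper guarantees.

We study arbitrary independent priors with finite support and nonnegative prices. For fixed $k$, we compute in time $\exp((\log N)^{\mathrm{poly}(1/\varepsilon)})$, where $N$ is the input length, a menu that earns a $1-\varepsilon$ fraction of a slightly weakened optimum. In this benchmark, near-ties of size below $\varepsilon\Delta$ between the last two pages are resolved against the seller. The same menu nearly attains the true optimum whenever that optimum is much larger than the revenue of any single item.

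Both qualifications are necessary. For $k=3$, the true optimum is NP-hard to approximate within some constant. For $k=2$, under the Exponential Time Hypothesis, either of our guarantees requires time $\exp((\log N)^{\Omega(1/\varepsilon)})$.

## 1 Introduction

When a unit-demand buyer with independent values reads the whole price list, nearly optimal prices can be found in polynomial time [5]. A visitor to an online store reads one page at a time and leaves when the pages stop improving. The store must then decide which items will keep her browsing and which will earn the revenue.

Gravin and Tang [1] formalized this problem. For i.i.d. values they showed that a mixture of cheap *bait* items and *expensive* items earns a constant fraction of the optimum. They asked whether this division survives when the priors differ, which features of a prior matter for it, and whether another approach could improve their large constant.

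Different priors change the nature of the problem. Good baits are scarce, a bait may work only next to certain others, and an item used on one page is lost to all other pages. We study how close to the optimum an algorithm can get in this setting.

**Model for the impatient buyer.** The seller fixes a sequence of pages and shows each item at most once. The buyer turns a page only if its best offer improves on the previous page by at least $\Delta$. Otherwise she takes the best offer seen so far.

### 1.1 Example

Let $\Delta=1$. One page shows an item of certain value $105$ at price $100$. The next shows an item worth $16$ with probability $0.99$ and $15$ otherwise. Consider three prices for the second item.

- At price $10$, the buyer continues with probability $0.99$. If she stops, she takes the first item and pays $100$.
- At price $9.99$, she continues equally often, but pays only $9.99$ if she stops.
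- At price $10.01$, she never continues.

So the revenue recovered when a bait fails can depend on the last digits of the data. For one pair of pages the amount is small. Over a long menu it can be a constant fraction of the optimum.

### 1.2 Related Work

The closest work is [1]. Its algorithm is polynomial for every $k$, but it requires identical priors and loses a large constant. We know of no earlier approximation scheme or inapproximability result for non-identical priors in this model.

Static unit-demand pricing with independent values has a constant approximation [2] and an additive approximation scheme [3], and is NP-hard to solve exactly [4]. Bowers, Garbea, Pountourakis and Taggart [5] gave a multiplicative PTAS. Chawla, Christou, Dang and Huang [6] gave a PTAS for a different search problem, in which the seller charges for inspections.

Quasi-polynomial time is sufficient, and conditionally necessary, for approximate Nash equilibria [7, 8]. A related tradeoff is known for polynomial approximation ratios in hypergraph pricing [9].

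We borrow several ideas. From [1] we take the division into bait and expensive items, the truncation of the menu, and the tuning of expensive prices by a growth argument on tail probabilities. We also use shifting [10], linear grouping [11], and a dyadic decomposition in the spirit of [12]. Discounting items in proportion to their prices is an idea usually attributed to Nisan (see [2]).

### 1.3 Our Results and Techniques

Let $\mathsf{Opt}$ be the optimal revenue and $\mathsf{Mon}$ the best revenue from a single item. Let $\mathsf{Opt}_\varepsilon$ be the optimum when near-ties between the last two pages go against the seller (Definition 1). For independent priors with finite support we prove three results.

1. One algorithm guarantees both $(1-\varepsilon)\mathsf{Opt}_\varepsilon$ and $(1-\varepsilon)\mathsf{Opt}-O(k/\varepsilon^4)\mathsf{Mon}$. It runs in quasi-polynomial time for fixed $\varepsilon$ and fixed or polylogarithmic $k$ (Theorem 1).
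2. For $k=3$, approximating $\mathsf{Opt}$ within some constant is NP-hard (Theorem 2). This separates the model from static pricing.
3. For $k=2$, under the Exponential Time Hypothesis (ETH), neither guarantee of Theorem 1 admits a polynomial-time scheme. The power of $\log N$ in the exponent must grow at least linearly in $1/\varepsilon$ (Theorem 3). These instances have exponentially large values.

**Techniques.** We cut the menu into short independent blocks by conditioning on the utility of every $(1/\varepsilon)$-th page. In all but polylogarithmically many blocks, the items then split into baits and expensive items with arbitrarily small loss. An expensive item matters through a sale probability and a price. A bait matters through one quantile of its prior, its *anchor*, and through the shape of the prior around that quantile.

The main difficulty is that the blocks live at many scales, and one bait can have a different shape at each. We reassign the baits so that only polylogarithmically many kinds of item cross any point of the menu. A dynamic program can then keep count of them.

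## 2 Preliminaries

There are $m$ items with independent values $v_i$. Each prior is a finite list of nonnegative integers with rational probabilities, and $\Delta$ is a positive integer. Let $N$ be the input length and $v_{\max}$ the largest value.

A *menu* is a finite sequence of disjoint pages, followed by empty pages. Each page has at most $k$ items with prices $p_i\ge0$. Let $U_t$ be the largest utility $v_i-p_i$ on page $t$, with $U_t=-\infty$ for an empty page and $U_0=0$. The item attaining $U_t$ is the *favorite* of the page. Ties go to the higher price.

*Step $t$ fails* if $U_t<U_{t-1}+\Delta$. At the first failed step $t$, the buyer takes the best offer seen, provided its utility is nonnegative. This offer is the favorite of page $t-1$ or of page $t$. The expected payment is $\mathsf{Rev}$. For a given menu it can be computed in polynomial time by tracking the current favorite and its value.

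**Definition 1.** Let $0\le\sigma\le1$. A stop at step $t\ge2$ is a *near-tie* if $0\le U_{t-1}-U_t<\sigma\Delta$. In $\mathsf{Rev}_\sigma$, a near-tie is credited only with the lower of the two favorites' prices. Let $\mathsf{Opt}_\sigma=\sup\mathsf{Rev}_\sigma$, so that $\mathsf{Opt}=\mathsf{Opt}_0$.

Let $\mathsf{Mon}=\max_{i,x}x\Pr[v_i\ge x]$, which we assume positive. Then $\mathsf{Mon}\le\mathsf{Opt}_\sigma\le m\,\mathsf{Mon}$.

## 3 The Approximation Scheme

**Theorem 1.** For independent priors with finite support, a deterministic algorithm running in time $N^{(k\log 4m)^{\mathrm{poly}(1/\varepsilon)}}$ returns a menu with
$$\mathsf{Rev}\ge(1-\varepsilon)\mathsf{Opt}_\varepsilon\qquad\text{and}\qquad \mathsf{Rev}\ge(1-\varepsilon)\mathsf{Opt}-O(k/\varepsilon^4)\,\mathsf{Mon}.$$

The proof occupies this section. Since $\mathsf{Opt}_\sigma$ is nonincreasing in $\sigma$, it suffices to obtain factors $1-O(\varepsilon)$ when $1/\varepsilon$ is a large power of two. Put
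$$n=k/\varepsilon,\quad \delta=\varepsilon^2,\quad \eta=\delta/(8n),\quad \theta=\eta^3,\quad \zeta=\delta^5\theta/m.$$
*Few* means at most $(k\log4m)^{\mathrm{poly}(1/\varepsilon)}$. The *rounded numbers* are $0$ and the numbers $\zeta(1+\eta)^i\le2$ with $i\ge0$; there are few of them. For $q\in[0,1]$, let $q^\uparrow$ be the least positive rounded number that is at least $q$. Thus $q^\uparrow\le(1+\eta)q+\zeta$. The *grid* consists of the multiples of $2^{-L}$, for a sufficiently large $L=\mathrm{poly}(N,1/\varepsilon)$.

Fix $\sigma\in\{0,\varepsilon\}$ and let $R=\mathsf{Opt}_\sigma$. Put $\psi=\mathsf{Mon}/\eta$ if $\sigma=0$, and $\psi=0$ otherwise. The algorithm will not depend on $\sigma$ or $R$.

### Cutting the menu into blocks

**Definition 2.** A *block* consists of $\ell\le1/\varepsilon$ pages, a *floor* $a\ge0$ and a *ceiling* $b\ge a$. Its *width* is $w=b-a$. Set $U_0=a$ and $U_{\ell+1}=b+\Delta$. The block *passes* if none of the steps $1,\dots,\ell+1$ fails.

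If the first failed step lies in $\{2,\dots,\ell\}$, the block earns the credit of Definition 1, with prices on page $\ell$ counted as zero. Otherwise it earns nothing. An *opening* block has $a=0$ and is credited in the same way for a stop on its first page. We write $h$ for the probability of not passing and $r$ for the expected credit.

In a passing block all page utilities lie in $[a+\Delta,b]$. An item with utility below $a$ affects neither passing nor the credit.

A *plan* is a sequence of blocks $1,\dots,J$ on disjoint items, with block 1 opening and $b_j\le a_{j+1}$. Define
$$V_J=0,\qquad V_{j-1}=r_j+(1-h_j)V_j,\qquad \gamma_j=V_{j-1}-V_j=r_j-h_jV_j.$$
We call $V_0$ the *value* of the plan and $\gamma_j$ the *gain* of block $j$.

**Claim 1.** Concatenating blocks $j+1,\dots,J$ gives a menu with $\mathsf{Rev}_\sigma\ge V_j$. In particular, $V_j\le R$.

*Proof.* If the preceding blocks of this menu pass, the buyer enters a block with utility at most its floor. If step 1 of the block holds, she then behaves on its pages as in Definition 2. For the opening block the two runs coincide from the start. Different blocks are independent. ∎

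**Claim 2.** Some plan has value at least $(1-O(\varepsilon))R$ and $\sum_jh_j\le1/\varepsilon$. Its floors and ceilings are grid points at most $v_{\max}$, and each block after the first contains an item.

*Proof.* Take a menu with $\mathsf{Rev}_\sigma\ge(1-\varepsilon)R$. All relevant comparisons depend only on the quotients $\lfloor p_i/\varepsilon\rfloor$ and on the weak order of the remainders together with $0$. So we can move the prices to the grid, preserving these comparisons, at a cost of at most $(m+1)2^{-L}\le\varepsilon R$.

Choose a random residue modulo $1/\varepsilon$. Cut out the pages $t\ge1$ with that residue, and condition on their utilities. The pages between consecutive cuts $t<t'$ form a block with floor $U_t$ and ceiling $U_{t'}-\Delta$. The first block has floor $0$. The buyer cannot get past a block whose ceiling is below its floor. End the plan with the first such block, and reset its ceiling to its floor.

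The value of this plan includes the full credit of every stop at a step $t$ for which none of $t-1,t,t+1$ is cut. Its expectation is therefore at least $(1-3\varepsilon)\mathsf{Rev}_\sigma$. Fix an outcome attaining this bound.

Remove the blocks $j$ with $\prod_{i<j}(1-h_i)<\varepsilon$. By Claim 1 this costs at most $\varepsilon R$, and it leaves $\sum h_j\le\ln(1/\varepsilon)+1\le1/\varepsilon$. Finally, remove the non-opening blocks without items. ∎

### Bait and expensive items

Let $K_0$ be the least integer with $\zeta(1+\eta)^{K_0-1}\ge1$, and let $w_0=\delta R/(4K_0)$. In a block, an item *hits* if its utility is at least $a+4w_0$. It *misses* if its utility is below $a$, and it *grazes* otherwise. If $\Delta\le w\le2w_0$, a hit has utility at least $b+\Delta$.

**Claim 3.** For any item and any $x\ge a+\delta R$, there is a price in $[x-a-\delta R,\,x-a]$ at which
$$\Pr[\text{hit}]\ge\Pr[v\ge x]\qquad\text{and}\qquad\Pr[\text{graze}]\le\eta\Pr[\text{hit}]+\zeta.$$

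*Proof.* Try the prices $x-a-4w_0i$ for $i=1,\dots,K_0$. Let $T_i=\Pr[v\ge x-4w_0i]$. At the $i$-th price the item hits with probability $T_{i-1}$ and grazes with probability $T_i-T_{i-1}$. If no price works, then $T_i>(1+\eta)T_{i-1}+\zeta$ for all $i$, and so $T_{K_0}>1$. ∎

A non-opening block is *ordinary* if $h\le\theta$, $w\le w_0$ and $\gamma<\eta\delta R/2$. An item of an ordinary block is a *bait* if its utility is at least $a$ with probability greater than $\eta$. Otherwise it is *expensive*.

**Lemma 1.** Without lowering the value of the plan, we may assume the following.

- All gains are nonnegative.
- In an ordinary block $j$, every bait outside the last page has price at most $V_j+3\delta R$.
- Few blocks are not ordinary.
- Ordinary blocks have $a\le2R$ and $w\ge\Delta$, and their failure probabilities sum to at most $1/\varepsilon$.

*Proof.* Process the blocks from last to first. Delete a block with negative gain; for the opening block, delete just its pages.

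Suppose an ordinary block has a bait of price $p>V+3\delta R$ outside its last page, where $V=V_j$. Reprice it by Claim 3 with $x=p+a$. It now hits with probability $H>\eta$.

Given a hit, the item is bought without a near-tie whenever the old block would pass with an independent copy of its value. Given a miss, it was also below the floor at its old price, so passing is unaffected. The new gain is thus at least
$$H(1-\theta)(V+2\delta R)-\big((1+\eta)H+\zeta+\theta\big)V\ \ge\ H\delta R-2\theta R\ \ge\ \eta\delta R/2.$$
So the value increases and the block is no longer ordinary.

The gains sum to at most $R$, so few blocks have gain at least $\eta\delta R/2$. The other non-opening blocks are unchanged, and at most $1/(\varepsilon\theta)$ of them have $h>\theta$.

Now consider a non-opening block with $h\le\theta$. It has $w\ge\Delta$. Its first page, offered alone at the uniform price $a$, earns at least $a/2$, so $a\le2R$. Hence at most $2R/w_0+1$ such blocks have $w>w_0$. ∎

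The *anchor* of item $i$ is $d_i=\max\{x:\Pr[v_i\ge x]>\eta\}$. Note that $d_i\le\mathsf{Mon}/\eta$. Put $y_i=v_i-d_i$. A bait has utility above $b$ with probability at most $h<\eta$. So its utility has the form
$$z_i=o_i+y_i,\qquad o_i=d_i-p_i\in[a,b].\tag{1}$$

### Making room

Replacing baits will widen the blocks slightly. A block can always be moved down by raising its prices. Moving it up may need negative prices, so we must first free some space below it.

Let $G=\delta^{-2}$, and let $M$ be the least power of two above $m$. Let $\bar w_j$ be $w_j$ rounded up to a power of two. An ordinary block is *flexible* if at least $G$ ordinary blocks precede it. All other blocks are *fixed*, and there are few of them.

The *level* $W_j$ of a flexible block is the $G$-th largest $\bar w_i$ among the earlier ordinary blocks. Levels are nondecreasing, and for every $X$,
$$\text{at most $G$ flexible blocks satisfy } W_j\le X<\bar w_j.\tag{2}$$
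Define the *scale*, *slack* and *tolerance* of a flexible block by
$$S_j=\min\{W_j,\max\{\bar w_j,W_j/M\}\},\qquad s_j=\delta S_j/8,\qquad \rho_j=\delta^4s_j.$$
Then $s_j\le w_0$, and $s_j$ is a grid point. Fixed blocks have $s_j=0$.

**Lemma 2.** We can delete ordinary blocks of total gain at most $5\delta R$ so that every remaining block $j$ satisfies
$$a'_j:=\sum_{i<j\text{ remaining}}(w_i+s_i)\ \le\ a_j-s_j.$$

*Proof.* Mark each ordinary block independently with probability $\delta$. For flexible $j$, let $X_j=\sum\min\{\bar w_i,W_j\}$, summed over ordinary $i<j$. Then $X_j\ge GW_j$ and
$$\sum_{i\le j}s_i\le\tfrac\delta8(X_j+2W_j)\le\delta X_j/4.$$
By Chebyshev's inequality, the marked terms of $X_j$ sum to less than $\delta X_j/2$ with probability at most $4/(\delta G)=4\delta$. Delete $j$ if this happens, and delete all marked blocks. The expected gain deleted is at most $5\delta R$.

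Before any remaining flexible block $j$ we have deleted width at least $\delta X_j/4\ge\sum_{i\le j}s_i$. Since $a_j\ge\sum_{i<j}w_i$, the inequality follows. For a fixed block, use the same bound at the last remaining flexible block before it, if there is one. ∎

From now on, deletions do not change the indices or the numbers $a_j,b_j,V_j,\gamma_j,W_j$.

### Replacing the items of a block

A *token* is a set of items of one of the following forms.

- A singleton.
- $\mathsf{Exp}(q,g)$: the items with $x\min\{q,\Pr[v_i\ge x]\}\ge g\,\mathsf{Mon}$ for some $x\ge0$.
- $\mathsf{Shape}(S,d,\mu)$: the items with $d_i\ge d$ and $\Pr[y_i\in c]\le\mu_c$ for every *cell* $c$. The cells are $(-\infty,-S)$, $(2S,\infty)$, and intervals of length $\delta^5S/8$ partitioning $[-S,2S]$.
- $\mathsf{Quiet}(\tau,\omega,d,q_-,q_+)$: the items with $d_i\ge d$ such that, for both signs,
$$\Pr[\pm y_i>\tau]\le q_\pm\qquad\text{and}\qquad\Pr[\tau<\pm y_i\le\omega]\le\eta^2q_\pm.$$

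Here $q,g,\mu_c,q_\pm$ are rounded numbers, $d$ is an anchor, and $S,\tau,\omega$ are powers of two in $[2^{-L},2^L]$. The number of tokens is $\mathrm{poly}(N)$ times few.

A *slot* is the position of an item $i$ in the plan. In a fixed block, the token $\{i\}$ *fits* the slot. In a flexible block, the fitting tokens are as follows.

- Let $i$ be expensive, and let $q_i$ be the probability that it is bought at one of the steps $2,\dots,\ell$. Set $q_i=0$ on the last page. Then $\mathsf{Exp}(q_i^\uparrow,g)$ fits, where $g$ is $q_i(p_i+a)/\mathsf{Mon}\le1$ rounded down. This token contains $i$.
- Let $i$ be a bait. Three kinds of token fit:
  - the singleton $\{i\}$;
  - $\mathsf{Shape}(S,d,\mu)$, if $S$ is the block's scale, $S\ge w$, $d\ge d_i$ and $\mu_c=\Pr[y_i\in c]^\uparrow$;
  - $\mathsf{Quiet}(\tau,\omega,d,q_-,q_+)$, if $\tau\le\rho$, $\omega\ge2w$, $d\ge\max\{b,d_i-\delta R\}$, $q_-=\Pr[z_i<a]^\uparrow$ and $q_+=\Pr[z_i>b]^\uparrow$.

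At the scale of the block, a quiet item is almost always either at its anchor or far from it. With a random price it can therefore imitate any shape.

**Lemma 3.** Consider a remaining flexible block $j$, and write $V=V_j$. Choose distinct items, one from a fitting token for each slot. Some block on a subset of these items has floor $a'_j$, width $w+s$, and
$$r'-h'V\ \ge\ \gamma-O(\delta)(\gamma+hR+R/m)-\psi h,$$
where $r'$ is computed without the near-tie rule.

*Proof.* We build a random block and bound its expected gain. Write $\mathcal E$ for any quantity of order $\delta(h+1/m)$.

**Step 1: separating the two kinds of item.** Give bait $i$ the *worth* $c_i=\min\{p_i,V\}$, except that $c_i=0$ if $i$ is on the last page or $\sigma=0$. By Lemma 1 and (1), the price counted for a bait is at most $c_i+3\delta R+\psi$.

Consider the block with its baits only. For a utility vector $z$, let the *loss* $\lambda(z)$ be $0$ if this block passes. Otherwise let it be $V$ minus the credit, with worths credited in place of prices. Thus $0\le\lambda\le V$.

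All expensive items miss with probability at least $1-n\eta$, independently of $z$. So the bait block fails with probability at most $2h$, and $\Lambda:=\mathbf E\lambda\le2hR$.

Let $\Gamma=\sum q_i(p_i-V)^+$, summed over the expensive items. Splitting according to whether all of them miss gives
$$\gamma\le\Gamma-(1-n\eta)\Lambda+(3\delta R+\psi)h\le\Gamma-\Lambda+\psi h+\mathcal ER.\tag{3}$$

**Step 2: making the baits robust.** Say that $z'$ is *close* to $z$ if each coordinate satisfies one of three conditions:

- $|z_i'-z_i|\le\rho$;
- both $z_i$ and $z_i'$ are below $a$;
- $z_i>b$ and $z_i'>b+\Delta$.

Call $z$ *regular* if at most one step fails, at most one item exceeds $b$, and at most one page has utility below $a+\Delta$.

Each individual event in this definition has probability at most $2h$. Distinct items are independent, as are distinct pages and non-adjacent steps. Failures of steps $t$ and $t+1$ are negatively correlated: given $U_t$ they are independent, and their probabilities are monotone in $U_t$ in opposite directions. So $z$ is irregular with probability $O(n^2h^2)=O(\delta h)$.

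Put $\nu=4\rho/\delta$. If $\varepsilon\Delta>2\nu$, let $\pi=\nu$. Otherwise draw $\pi$ uniformly from $[\nu,\nu+2\nu/(\varepsilon\delta)]$. Give the bait in slot $i$ of page $t$ the discount
$$t\pi+2\rho c_i/(\delta R),$$
and raise the ceiling to $b+s$. Every discount is at most $s-\rho$.

For $z'$ close to $z$, we claim two properties.

1. If $z$ passes, then the discounted $z'$ passes.
2. If $z$ is regular, the discounted $z'$ has expected loss at most $\lambda(z)+2\delta R$. This loss is computed without the near-tie rule, under any tie-breaking.

Let $\hat z_i=z_i$ if $|z_i'-z_i|\le\rho$, and $\hat z_i=z'_i$ otherwise. Moving from $\hat z$ to $z'$ and applying the second part of the discount changes any difference of two utilities by at most $\nu\le\pi$. So every step that holds for $\hat z$ holds for the discounted $z'$. If $z$ passes then $\hat z$ passes, which proves property 1.

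Property 2 is trivial unless $\sigma=\varepsilon$ and $z$ has a unique failed step $t\in\{2,\dots,\ell\}$. By regularity, an item above $b$ must then lie on page $t-1$, and only page $t$ can be below $a+\Delta$.

So passing to $\hat z$ can change page utilities in only two ways: $U_{t-1}>b$ is replaced by a number above $b+\Delta$, or $U_t<a$ is replaced by another number below $a$. In either case the other steps still hold, and the same item is bought with no near-tie. Hence $\lambda(\hat z)\le\lambda(z)$.

The discounted $z'$ either passes or fails only at step $t$. On each page, the second part of the discount ensures that the new favorite's worth is at least that of the favorite under $\hat z$, minus $\delta R$. It remains to see which page wins.

- If $\hat U_t>\hat U_{t-1}$, page $t$ still wins.
- If $\hat z$ has a near-tie, either page is acceptable.
- If $\hat U_{t-1}-\hat U_t\ge\varepsilon\Delta>2\nu$, page $t-1$ still wins.
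- Otherwise $\Delta\le2\nu/\varepsilon$. Page $t$ can win or tie while step $t$ fails only for $\pi$ in an interval of length $\Delta$. This has probability at most $\delta$.

This proves property 2.

**Step 3: pricing the new baits.** We give the new item $i'$ in slot $i$ a base price, and let $z'_i$ be its utility at that price. We couple most outcomes of $z_i'$ with *shadows* $z_i$ to which they are close. The measure of these shadows will be at most $1+\eta$ times the law of $z_i$.

A singleton keeps its price and is its own shadow.

For a shape token, use the price $d_{i'}-o_i\ge p_i$. Outcomes in the same cell are close, by (1) and $S\ge w\ge\Delta$. Discard mass at most $\zeta$ in each cell, and draw the shadow from the law of $z_i$ conditioned on that cell.

For a quiet token, draw $\xi$ from the law of $z_i$ conditioned on $[a,b]$. Use the price $d_{i'}-\xi\ge\max\{0,p_i-2\delta R\}$. Show the item only with probability
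$$\min\{1,\ \Pr[z_i\ge a]/\Pr[y_{i'}\ge-\tau]\}.$$
Recall that $\Pr[z_i>b]\le\theta$ and $\Pr[a\le z_i\le b]\ge\eta/2$. There are five kinds of outcome.

- The item is shown and $|y_{i'}|\le\tau$. This has probability at most $\Pr[z_i\ge a]\le(1+\eta)\Pr[a\le z_i\le b]$. The shadow is $\xi$.
- The item is omitted, or $y_{i'}<-\max\{\tau,\omega\}$. This has probability at most $q_-$, and $z_i'<a$. Discard mass at most $\zeta$, and draw the shadow from $z_i$ conditioned on $z_i<a$.
- The item is shown and $y_{i'}>\max\{\tau,\omega\}$. This has probability at most $q_+$, and $z_i'>b+\Delta$. Discard mass at most $\zeta$, and draw the shadow from $z_i$ conditioned on $z_i>b$.
- The item is shown and $\tau<y_{i'}\le\omega$. Discard this mass, which is at most $2\eta^2h+\zeta$.
- The item is shown and $-\omega\le y_{i'}<-\tau$. Call this outcome *gray*. After discarding at most $\zeta$, its mass is at most $2\eta^2\Pr[z_i<a]$.

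Gray outcomes may be far more likely than $h$, so they cannot be discarded. Give each of them two extra shadows: $\xi$, and a draw of $z_i$ conditioned on $z_i<a$. The extra shadows have measure at most $4\eta$ times the law of $z_i$.

When all other coordinates are fixed, the values of one coordinate for which a block passes form an interval. So a failing vector still fails when a gray coordinate is replaced by a suitable one of $-\infty$ and $\xi$. Replace the gray coordinates in turn. By property 1, one of the corresponding shadow vectors fails in the old block. Hence an undiscarded failure with a gray coordinate has probability at most
$$\big((1+5\eta)^n-(1+\eta)^n\big)\,2h=O(\delta h).$$

The total discarded mass is $O(n\delta^{-5}\zeta+n\eta^2h)\le\mathcal E$. For all other outcomes, the shadow vector has measure at most $(1+\eta)^n$ times the law of $z$. By Step 2, the new baits fail with probability at most $O(h)+\mathcal E=O(\delta)$, and their expected loss is at most $\Lambda+\mathcal ER$.

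Now move the block down to the floor $a'_j$ by adding $a-a'_j\ge s$ to all prices. Every final price is at least its base price, hence at least $\max\{0,c_i-2\delta R\}$. Crediting real prices in place of worths therefore costs only another $\mathcal ER$.

**Step 4: pricing the new expensive items.** For an expensive slot $i$, the new item has some $x$ for which $q_i'=\min\{q_i^\uparrow,\Pr[v_{i'}\ge x]\}$ satisfies
$$xq_i'\ge(1-\eta)q_i(p_i+a)-\zeta R.$$
Omit the item if $q_iq_i'=0$ or $x-a-\delta R<V$. Otherwise price it in the new block by Claim 3, at a price $p_i'\ge x-a-\delta R\ge V$. Show it with the probability that makes its chance of hitting exactly $q_i'$. It then grazes with probability at most $\eta q_i'+\zeta$.

Since $a\le2R$ and $\sum q_i\le h$, summing over the retained items gives
$$\sum q_i'(p_i'-V)\ge(1-\eta)\Gamma-\mathcal ER.$$

If no expensive item hits or grazes, the block behaves as in Step 3. With probability at least $(1-O(\delta))q_i'$, item $i'$ hits, no other expensive item hits or grazes, and the baits pass. The buyer then stops on the next page and pays $p_i'$. All remaining events have total probability at most $\mathcal E$.

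The expected gain is therefore at least $(1-O(\delta))\Gamma-\Lambda-\mathcal ER$. Together with (3) and $\Lambda\le2hR$, this gives the stated bound for some outcome of our random choices. ∎

### Sharing the items among the blocks

The *home* of item $i$ is the least $j$ with $b_j>d_i$, or $J+1$ if there is none. Homes are nondecreasing in the anchor. By (1), a bait of block $j$ has home at least $j$.

A *bundle* consists of a token, a set of slots that it fits, and equally many items of the token. Its *span* is the smallest interval of indices containing the blocks of its slots and the homes of its items.

**Lemma 4.** After deleting further flexible blocks of total gain $O(\delta R)$, the slots can be partitioned into bundles with disjoint item sets so that every index lies in few spans.

*Proof.* Delete the flexible blocks with gain below $\delta R/m$. Use singletons for the slots of fixed blocks. Group the expensive slots, with their own items, by token. This gives few bundles in total.

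Classify each bait slot of a flexible block $j$, with item $i$, by the following data:

- the smallest dyadic interval $I$ containing $j$ and the home of $i$;
- the numbers $q_-=\Pr[z_i<a_j]^\uparrow$ and $q_+=\Pr[z_i>b_j]^\uparrow$;
- the numbers $\lfloor d_i/(\delta R)\rfloor$ and $\lfloor\log_2\gamma_j\rfloor$.

Each index lies in the intervals of few classes. We will cover all but an $O(\eta)$ fraction of each class by few bundles, using only the items of that class.

This suffices. Gains within a class agree up to a factor of two, and a block has at most $n$ slots. So the blocks with an uncovered slot have total gain $O(\eta nR)=O(\delta R)$. We delete them and shrink the bundles accordingly.

Let $K=O(G+\log m)$ be the bound in (4) below. Put $Q'=\lceil K/\eta^3\rceil$ and $Q=\lceil Q'/\eta\rceil$. Fix a class with $C$ slots. If $C\le Q$, use singletons. Otherwise call a level *heavy* if it contains at least $C/Q$ of these slots, and *light* if not.

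**Heavy levels.** By (2), few slots at heavy levels lie in blocks with $\bar w_j>W_j$. Use singletons for them. The other slots have $S_j\ge w_j$, and each level has $O(\log4m)$ scales. Split these slots into few parts by scale and by the vector $\mu$.

Use singletons in a part with at most $Q$ slots. Sort a part with $c>Q$ slots by increasing anchor, and cut it into groups of size $\lceil c/Q\rceil$, dropping an incomplete last group. Give each group the items of the next one. Its token is $\mathsf{Shape}(S,d,\mu)$, where $d$ is the least anchor among those items. At most $4c/Q$ slots stay uncovered.

**Light levels.** These exist only if $I$ has more than one index. Then all blocks of the class lie in the left half of $I$, and all homes in the right half. So the least anchor $d$ of the class is at least the ceiling of each of its blocks.

Sort the light slots by block, and cut them into groups of size $\lceil C/Q\rceil$, dropping an incomplete last group. Each light level meets at most two groups. For group $e$, put
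$$\tau_e=\delta^5W/(8M),\qquad\omega_e=2\max\bar w_j,$$
where $W$ is its lowest level and the maximum is over its blocks. Then $\mathsf{Quiet}(\tau_e,\omega_e,d,q_-,q_+)$ fits all slots of the group. We claim that
$$\text{every $X>0$ lies in at most $K$ of the intervals }[\tau_e,\omega_e].\tag{4}$$

Among the groups with $\tau_e\le X$, all but the last contain only levels at most $8MX/\delta^5$. If also $\omega_e\ge X$, the group contains a block with $\bar w_j>X/4$. By (2), at most $G$ such blocks have level at most $X/4$. The others lie in $O(\log(m/\delta))$ levels. This proves (4).

Call a pair of groups $e<e'$ *good* if $\omega_e\le\tau_{e'}$. By (4), for each $e'$ at most $K$ earlier groups fail to be good.

Let item $i$ belong to group $e$, and let $(e,e')$ be good. By (1), $y_i<-\tau_{e'}$ implies that $z_i$ is below its floor, and $y_i>\tau_{e'}$ implies that it is above its ceiling. So $i$ satisfies the conditions $\Pr[\pm y_i>\tau_{e'}]\le q_\pm$. Moreover, (4) gives
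$$\sum_{e':\,(e,e')\text{ good}}\Pr[\tau_{e'}<\pm y_i\le\omega_{e'}]\le Kq_\pm.$$
Thus $i$ belongs to the token of $e'$ for all but at most $2K/\eta^2$ good pairs.

Choose $t$ uniformly from $\{1,\dots,Q'\}$. Offer the items of each group $e$, in order, to the slots of group $e+t$. The expected number of offers whose item lies outside the token is at most $C(K+2K/\eta^2)/Q'\le3\eta C$. The first $t$ groups receive no offers, and they contain at most $2CQ'/Q\le2\eta C$ slots. For some $t$, the valid offers form the required bundles. ∎

### Computations

Let $K^*$ be the bound on the number of spans in Lemma 4. The dynamic program reads the items by decreasing anchor and builds the plan from its last block to its first. A state records:

- the numbers of items read and of blocks placed;
- a value $V\le m\,\mathsf{Mon}$ that is a multiple of $\varepsilon\mathsf{Mon}/(m+1)$;
- an integer *balance* in $[-m,m]$ for each token, with at most $K^*$ nonzero balances.

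For each state we store the largest available ceiling $b$ on the grid. We start from the zero state with $b=v_{\max}$. There are two moves.

- *Read an item.* Skip it, or add one to the balance of a token containing it.
- *Place a block.* Choose a list of at most $n$ tokens and subtract it from the balances. Choose a new value $V'$. The new ceiling is the largest grid point $a\in[0,b]$ with the following property: for every choice of distinct items from the listed tokens, some block on a subset of them has floor $a$, ceiling $b$ and $r+(1-h)V\ge V'$.

Credits here are computed without the near-tie rule. At most $m+1$ blocks are placed. The final move places an opening block and must leave all balances zero. We maximize the final value.

**Running time.** Lowering a floor or raising a ceiling never hurts. So $a$ can be found by binary search, and it is safe to keep only the largest ceiling.

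To test a given $a$, enumerate the items and their placement on pages. Each comparison that affects the block is a hyperplane in a price space of dimension at most $n$. On each face of this arrangement, $h$ is constant and $r$ is linear, so linear programming decides the test. The numbers of states, moves and faces are all $N^{\text{few}}$.

**Revenue.** Zero final balances allow us to fill the tokens of all placed blocks with distinct items. This gives a plan whose value is at least the final $V$, and Claim 1 turns it into a menu.

Conversely, consider the blocks that survive Lemmas 2 and 4. For $j=J+1,\dots,1$, read the items with home $j$, adding each bundled item to the token of its bundle. Then place block $j$ if it survives. Only bundles whose span contains $j$ can contribute a nonzero balance, so every state is allowed.

Each block can be placed at floor $a'_j$. For a fixed block we raise its prices, and for a flexible block we use Lemma 3. Since $1-h\le1$, the errors in the recursion for $V$ at most add up. The final value is therefore at least
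$$V_0-O(\delta)R-O(\delta)(R+R/\varepsilon)-\psi/\varepsilon-\varepsilon\,\mathsf{Mon}\ \ge\ (1-O(\varepsilon))R-\psi/\varepsilon.$$
Taking $\sigma=\varepsilon$ and $\sigma=0$ gives the two guarantees of Theorem 1. ∎

## 4 Lower Bounds

The symbols of Section 3 are now free for reuse. Both reductions use baits worth at most $\bar v$, and $e$ expensive items. Each expensive item is worth $g/\xi$ with probability $\xi$ and $0$ otherwise. The *reference run* is the run in which all expensive items are worth $0$.

**Claim 4.** For every menu, with expectations taken over the reference run,
$$\mathsf{Rev}\le\mathbf E[\text{payment}]+g\,\mathbf E[\text{number of expensive items seen}]+e\xi(\bar v+ge).$$

*Proof.* The true run differs from the reference run with probability at most $e\xi$. Whether an item is seen does not depend on its own value. An expensive item that is seen yields at most $g$ in expectation. ∎

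In the reference run we redefine $U_t$ as the maximum of $0$ and the bait utilities on page $t$. This does not change the stopping time.

Given a threshold $\varrho$, call a step *risky* if it fails with probability at least $\varrho$, and *safe* otherwise. Steps of equal parity are independent. So the buyer survives $j$ risky steps with probability at most $\exp(-j\varrho/2)$.

### 4.1 Near-ties make the problem hard

**Theorem 2.** There is $\varepsilon_0>0$ such that approximating $\mathsf{Opt}$ within a factor $1-\varepsilon_0$ is NP-hard. This holds for $k=3$, supports of bounded size, and polynomially bounded numbers.

**Fact 1** ([13, 14]). Consider 3-dimensional matching with sides $X_1,X_2,X_3$ of size $n$ and a bounded number of triples per element. For some $\gamma>0$, it is NP-hard to distinguish instances with a perfect matching from instances in which every matching has at most $(1-\gamma)n$ triples.

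*Proof of Theorem 2.* We may assume that every element lies in a triple and that two triples share at most one element. To ensure the latter, replace each triple $(x,y,z)$ by six new elements and the five triples
$$(x,y_1,z_1),\ (x_1,y,z_2),\ (x_2,y_2,z);\qquad(x_1,y_2,z_1),\ (x_2,y_1,z_2).$$
A matching that covers the six new elements uses either the first three triples or the last two. So a matching that misses $u$ elements yields an original matching that misses at most $4u$. Perfect matchings are preserved.

Number the triples $1,\dots,E$. Color them with $\chi=O(1)$ colors so that two triples have different colors whenever they meet each other or meet a common triple. Put $\kappa=2\chi+1$, $\mu=1/(4\chi)$ and $\iota=1/(4\kappa(E+1))$. Let $P\in[Cn,4Cn]$ be a perfect square, for a large constant $C$, and let $q=P^{-1/2}$.

For $x\in X_1$, define $A_x\in[0,1]$ as follows. Each triple $j\ni x$, of color $c$, contributes two atoms:
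$$\tfrac{2c-1}{\kappa}+\iota\big(j+\tfrac12\big)\ \text{ of mass }\mu,\qquad \tfrac{2c}{\kappa}-\iota\big(j-\tfrac12\big)\ \text{ of mass }\tfrac{\mu}{4c+1}.$$
The remaining mass, which is at least $1/2$, is split equally between $0$ and $1$.

For $y\in X_2\cup X_3$, let $j_c$ be its triple of color $c$, or $0$ if it has none. Let $B_y$ be uniform on $\kappa$ points: the point $3-P$, and for each color $c$ the points $\frac{2c-1}\kappa+\iota j_c$ and $\frac{2c}\kappa-\iota j_c$.

**Claim 5.** Let $c_0=\mu/((4\chi+1)\kappa^2)$. There are numbers $\omega_x\in[1/4,1]$ such that, for distinct $y,y'$, the probability $\Pr[A_x\ge\max\{B_y,B_{y'}\}]$ equals $\omega_x$ if $\{x,y,y'\}$ is a triple, and is at most $\omega_x-c_0$ otherwise.

*Proof.* The atoms $0$ and $1$ contribute amounts independent of $y,y'$. Let $j_c$ and $j_c'$ be the labels of $y$ and $y'$. A triple $j\ni x$ of color $c$ contributes $\kappa^{-2}$ times
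$$\mu\,(2c-1+[j_c\le j])(2c-1+[j_c'\le j])+\tfrac{\mu}{4c+1}(2c+[j_c\ge j])(2c+[j_c'\ge j]).$$
Replacing a label other than $j$ by $0$ cannot decrease this expression. Compared with two zero labels, one label equal to $j$ adds $2c\mu/(4c+1)$, and two such labels add $\mu$.

If $\{x,y,y'\}$ is a triple, the labels in the other colors of $x$ are zero, by the choice of coloring. The total excess is then exactly $\mu$. Otherwise each of $y,y'$ shares at most one triple with $x$, and not the same one. The excess is then at most $4\chi\mu/(4\chi+1)$. ∎

**The instance.** Let $k=3$ and $\Delta=2$. There are three kinds of item.

- Each $x\in X_1$ gives a *tester* worth $2P+A_x$.
- Each $y\in X_2\cup X_3$ gives a *cheap bait*. It is normally worth $P$, but with probability $q$ it *slips* to $P-3+B_y$.
- There are $3n$ expensive items, with $g=4$ and $\xi=n^{-3}$.

Scaling by $2/\iota$ makes all values integers. Put $\Phi=2P+6n+\sum_x\omega_x=O(Cn)$.

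**A perfect matching gives high revenue.** Use two pages for its $i$-th triple. The first has the tester, at utility $5i-3+A_x$, and two expensive items. The second has the two cheap baits, at normal utility $5i$, and one expensive item. Omit the very last page, and price the expensive items at $4n^3-3P$.

The reference run stops early only if both baits of a page slip. This has probability $1/P$ per page, and the buyer then takes the preceding tester with probability $\omega_x$. So the baits earn at least $2P-5n-\sum_x(1-\omega_x)-o(n)$. The expensive items earn at least $12n(1-1/C)-o(n)$. Hence
$$\mathsf{Opt}\ge\Phi-12n/C-o(n).$$

**Without a large matching, revenue is low.** Consider the reference run of any menu, with $\varrho=q/(200\kappa)$. Ending the menu after $\lceil n^{3/4}\rceil$ risky steps changes the bound of Claim 4 by $o(1)$. Call page $t\ge2$ *good* if steps $t-1,t,t+1$ are safe. All but $o(n)$ pages are good. Let $\pi_t$ be the probability that page $t$ is seen.

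A page is *calm* if none of its baits slips. Let $\underline u_t$, $m_t$ and $\bar u_t$ be the minimum, mean and maximum of $U_t$ given that page $t$ is calm. Both extremes occur with probability at least $1/100$. Also $\bar u_t-\underline u_t\le1$, and $U_t\le\bar u_t$ always.

A cheap bait is worth $0$ with probability $q/\kappa$. So a safe step $t$ has three properties.

- We have $\underline u_t\ge\bar u_{t-1}+2$, so the step holds whenever page $t$ is calm.
- Page $t$ has a tester or at least two cheap baits.
- If its baits are exactly two cheap ones, both have normal utility at least $\bar u_{t-1}+2$.

Let $\tau$ be the stopping step. The payment is at most
$$2P+1-P\cdot[\text{a cheap bait is bought}]-U_{\tau-1}.$$
We bound the last two terms in turn.

Write $U_{\tau-1}=\sum_{t<\tau}(U_t-U_{t-1})$. Suppose steps $t-1$ and $t$ are safe. Restrict to the event that page $t-1$ is seen and both pages are calm. This shows that term $t$ contributes at least
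$$(1-6q)\,\pi_{t-1}\big((m_t-\bar u_{t-1})+(\bar u_{t-1}-m_{t-1})\big)$$
in expectation. Both summands are nonnegative. Assign the first to page $t$ and the second to page $t-1$. With $D_t=\min\{3,\bar u_t-\bar u_{t-1}\}$, we obtain
$$\mathbf E\,U_{\tau-1}\ge(1-6q)\sum_{t\text{ good}}\pi_tD_t.$$

Call a good page $t$ *tight* if its baits are exactly two cheap ones and $D_t<3$. Suppose that page $t-1$ is seen and calm, and that both baits of the tight page $t$ slip. Then $U_t<\bar u_{t-1}+1\le U_{t-1}+2$, so the buyer stops at step $t$. Let $\omega'_t$ be the conditional probability that she takes a tester, and set $\omega'_t=0$ for pages that are not tight. Since $Pq^2=1$,
$$P\Pr[\text{a cheap bait is bought}]\ge(1-3q)\sum_{t\text{ tight}}\pi_t(1-\omega_t').$$

If the only bait on page $t-1$ is the tester $x$, its utility is $\bar u_{t-1}-1+A_x$. A slipped bait $y$ on the tight page $t$ has utility at least $\bar u_{t-1}-1+B_y$. So $\omega_t'$ is at most the probability in Claim 5.

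Let $e_t$ be the number of expensive items on page $t$. Claim 4 and $\pi_{t+1}\le\pi_t$ give
$$\mathsf{Rev}\le2P+o(n)+\sum_{t\text{ good}}\pi_t\big(4e_t-D_t-[t\text{ tight}]+\omega'_{t+1}\big).$$
The expression in parentheses is bounded as follows.

| Baits on page $t$ | Upper bound |
|---|---|
| one tester alone (so $D_t=3$) | $5+\omega'_{t+1}$ |
| a tester and at least one other bait | $3$ |
| two cheap baits | $1$ |
| three cheap baits | $0$ |

Charge $1/2$ to each cheap bait and $5+\omega_x-c_0$ to each tester. Charge a further $c_0$ to a lone tester that forms a triple with the baits of a following tight page. These charges cover the sum, and the triples involved form a matching. Hence
$$\mathsf{Opt}\le\Phi-c_0\gamma n+o(n).$$
Taking $C\ge24/(c_0\gamma)$ gives a constant relative gap. ∎

### 4.2 Quasi-polynomial time is necessary

**Theorem 3.** Assume ETH. There is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, no algorithm with running time $2^{(\log N)^{c/\varepsilon}}$ achieves either guarantee of Theorem 1, even for $k=2$.

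Call two consecutive vertices of an ordering a *jump* if they are not adjacent. The next fact is the gap hardness of bounded-degree TSP with distances one and two. It combines sparsification [15], the quasi-linear PCP theorem [16] and the linear-size reductions of [17, 18].

**Fact 2.** Under ETH there are constants $d,\gamma>0$ with the following property. Given an $n$-vertex graph of maximum degree $d$ and an integer $f\le n$, no $2^{O(n^{0.9})}$-time algorithm distinguishes whether some ordering has at most $f$ jumps or every ordering has at least $f+\gamma n$ jumps.

*Proof of Theorem 3.* Fix an integer $C\ge2$. Put $A=\lceil n^{1/C}\rceil$ and $D=2C(d^2+1)$.

**Encoding the edges.** Name the vertices by distinct strings in $\{1,\dots,A\}^C$. Color them with $d^2+1$ colors so that each vertex has at most one neighbor of each color.

We define vectors $a_x,b_y\in[-A,A]^D$, with one coordinate for each color, digit position and sign. In the coordinates of its own color, $a_x$ lists the signed digits of $x$. Elsewhere it equals $A$. In each color, $b_y$ lists the negatives of the signed digits of the neighbor of $y$ with that color, or zeros if there is none. Then $a_x+b_y\ge0$ coordinatewise if and only if $xy$ is an edge.

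Let $\beta=n^{-2}$ and $T=\beta^{1-4A(D+1)}$. Define a *noise* $Y_x$ by
$$\Pr[Y_x=i]=\beta^{4Ai+a_{x,i}},\qquad\Pr[Y_x=-i]=\beta^{4Ai+b_{x,D+1-i}}\qquad(1\le i\le D),$$
and $Y_x=0$ with the remaining probability $1-o(1)$. Comparing exponents gives three properties for independent noises.

1. We have $\Pr[Y_x-Y_y>D+1]\le D^2\beta/T$. If $xy$ is an edge, the same bound holds for $\Pr[Y_x-Y_y>D]$.
2. If $xy$ is not an edge, then $\Pr[Y_x-Y_y=D+1]\ge1/T$.
3. Each of the events $Y_x=D$ and $Y_x=-D$ has probability at least $1/T$.

**The instance.** Let $k=2$, $\Delta=1$ and $K=D(n+2)+f$. We take $T$ copies of the graph, where copy $j$ has unit $u_j=(2n)^j$. Each vertex $x$ of copy $j$ gives a bait worth $u_j(K+Y_x)$, with its own independent noise. There are $Tn$ expensive items, with $g=\bar v$ and $\xi=1/(Tn^2)$.

Then $\mathsf{Mon}=\bar v$ and $\log N=n^{1/C+o(1)}$. The *nominal utility* $o_t$ of a page is its reference utility when all noises vanish.

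**Few jumps give high revenue.** Show the copies in increasing order, each in an ordering with at most $f$ jumps. Put one bait and one expensive item on each page. In copy $j$, start at nominal utility $2Du_j$. Add $Du_j+1$ along an edge and $(D+1)u_j+1$ at a jump. Nominal utilities stay at most $Ku_j$, so the prices are nonnegative.

Steps between copies always hold. By property 1, the reference run sees all $Tn$ pages with probability at least $1-nD^2\beta=1-o(1)$. Price each expensive item $3\bar v$ below its high value. These items earn $(1-o(1))\bar vTn$ from sales without a near-tie.

**Many jumps give low revenue.** Consider the reference run of any menu, with $\varrho=1/(2T)$. End the menu before the first page with $o_t<o_{t-1}+1$, or after $T\lceil\sqrt n\rceil$ risky steps, whichever comes first. This changes the expected number of expensive items seen by $o(Tn)$.

Nominal utilities are now positive and increasing, so every page has a bait. List the $n_j$ pages whose only bait belongs to copy $j$. Their nominal utilities are at most $Ku_j$.

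Let $t<t'$ be consecutive in this list, with steps $t+1$ and $t'$ safe. By property 3, each of these steps raises the nominal utility by at least $Du_j$. If $t'>t+1$, the total increase is at least $2Du_j$. If $t'=t+1$ and the two vertices form a jump, it is at least $(D+1)u_j$ by property 2.

Let $f_j$ count the jumps in the list, and let $r_j$ count its consecutive pairs for which one of the two steps is risky. Then
$$D(n_j-1)+f_j-(D+1)r_j\le K,\qquad\sum_jr_j=O(T\sqrt n).$$
Appending the missing vertices to the list shows that $f_j+n-n_j\ge f+\gamma n$. Therefore
$$(D+1)(n-n_j)\ge\gamma n-3D-(D+1)r_j.$$
At most $\sum_jn_j$ expensive items are shown. So Claim 4 gives
$$\mathsf{Opt}\le\Big(1-\frac{\gamma}{D+1}+o(1)\Big)\bar vTn.$$

Since $\mathsf{Mon}=o(\bar vTn)$, either guarantee of Theorem 1 separates the two cases when $\varepsilon\le\gamma/(2D+2)$. This allows $C=\Theta(1/\varepsilon)$. A running time of $2^{(\log N)^{C/2}}$ would then be $2^{n^{1/2+o(1)}}$, contradicting Fact 2. ∎

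## 5 Open problems

First, our running time is exponential in a power of $k$. We do not know whether Theorem 1 can be achieved in quasi-polynomial time for pages of arbitrary size.

Second, the instances of Theorem 3 use exponentially large values to keep the copies apart. For polynomially bounded $v_{\max}/\Delta$, a polynomial-time scheme against $\mathsf{Opt}_\varepsilon$ remains possible.

Finally, the constant in Theorem 2 is tiny. The best achievable ratio against $\mathsf{Opt}$ is open, and so is NP-hardness of approximation for $k=2$.
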